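# GENERALIZED FULL CROSS VALIDATION FOR PENALIZED WAVELET ESTIMATION: NECESSARY AND SUFFICIENT CONDITIONS ON THE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechevsky and Ramsay (1999) proved that the minimizer of the *expected* generalized full cross-validation (GFCV) criterion tunes their Besov-penalized wavelet estimator optimally. Here the minimizer of the *observed* criterion is studied. The design is equispaced, the errors are i.i.d. and centred with finite positive variance, and the wavelets are periodized, orthonormal, compactly supported and Hölder continuous. The estimator uses $o(n)$ coefficients, and $n$ times the optimal risk tends to infinity.

In this setting we find all error laws for which GFCV is asymptotically optimal in probability, whatever the curve and the resolution levels. The answer depends on the smoothness index $s$ of the penalty. It is a finite fourth moment for $s<1/4$, a tail of order at most $x^{-1/s}$ for $1/4<x<1/2$ read with $s$ in place of the range variable, that is, for $1/4<s<1/2$, and no further condition for $s>1/2$. Logarithmic conditions appear at $s=1/4$ and $s=1/2$. The same conditions suffice for joint optimization over the smoothing parameter, the primary level and indices not smaller than $s$, if $n$ times the optimal risk grows faster than $\ln n$.

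*Mathematics Subject Classification:* Primary 62G08, 42C40; Secondary 62G20, 65D10.

*Key Words and Phrases:* penalized wavelet regression, cross validation, asymptotic optimality, heavy tails, influence matrix.

## 1. INTRODUCTION

The results are stated and discussed in the main body. Appendix A holds the proofs, and Appendix B lists questions left open. A superscript such as $^{A5}$ points to an item of Appendix A.

Our aim is to decide when cross validation, computed from the data, tunes the penalized wavelet estimator of Dechevsky and Ramsay (1999) optimally. The model is
$$Y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n.$$
The errors are i.i.d., their law does not depend on $n$, and $E\epsilon_1=0$, $0<E\epsilon_1^2=\delta^2<\infty$. The estimator multiplies the empirical wavelet coefficients on the levels $j=j_0,\dots,j_1$ by $(1+v2^{2js})^{-1}$.

Theorem 2 of Dechevsky and Ramsay asserts, for $f$ in a Besov space, a sufficiently regular wavelet and $2^{j_1}=o(n)$, that
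$$ER(\tilde v)/\min_v ER(v)\to1 .$$
Here $ER$ is the mean square error and $\tilde v$ minimizes $E(GFCV(v))$. The value $\tilde v$ depends on $f$ and $\delta$, so it cannot be computed. In practice one uses the minimizer $\hat v$ of $GFCV(v)$ itself.

We work with periodized Hölder continuous wavelets and keep the condition $2^{j_1}=o(n)$. We drop the Besov assumption on $f$ and add the customary assumption $n\min ER\to\infty$. The findings are as follows.

(a) For every $s>0$ there is an explicit condition on the error law which is necessary and sufficient for $\hat v$ to be always asymptotically optimal. Finite variance is enough exactly when $s>1/2$. Thus, for $s\le1/2$, the range for which the method was chiefly recommended, the passage from $\tilde v$ to $\hat v$ can fail.

(b) For a given curve and given levels there is a finer sufficient condition. It is also necessary whenever the squared bias is at most of the order of the variance for all $v$.

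(c) If $n\min ER/\ln n\to\infty$, the positive results extend to simultaneous optimization in $v$, $j_0$ and the smoothness index, as proposed in Remark 5 of Dechevsky and Ramsay.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the main results, and Section 5 gives examples and extensions.

## 2. DATA-DRIVEN SMOOTHING

Optimality of the minimizer of an expected criterion goes back to Craven and Wahba (1979). Li (1986) treated the observed minimizer for ridge regression and smoothing splines with Gaussian errors. Li (1987) treated discrete families, assuming eight moments for nested models. The condition $n\min ER\to\infty$ and the method of comparing criterion and risk uniformly are taken from these two papers.

Oracle inequalities for Gaussian or sub-Gaussian errors were obtained by Kneip (1994), by Cavalier, Golubev, Picard and Tsybakov (2002) and by Bellec and Yang (2020). Full cross validation is due to Bunke, Droge and Polzehl (1993). Droge (1999) proved its asymptotic optimality for the selection of linear models.

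The penalized wavelet estimator is a convex combination of linear wavelet estimators, so work on model averaging is also close. Zhang (2021) and Peng (2025) prove optimality of Mallows averaging of least squares estimators under a finite fourth moment. Peng (2026) obtains the optimal remainder for convex aggregation of affine estimators, with sub-Gaussian errors of known variance.

All these results on observed criteria give sufficient conditions and use at least four moments. We know of no earlier necessary and sufficient condition for the present estimator. Our results are asymptotic and do not replace the finite-sample bounds available for light tails.

The obstacle found below is that GFCV replaces the diagonal of the influence matrix by its average. Andrews (1991) identified the analogous weakness of generalized cross validation for heteroskedastic errors. Our errors are homoskedastic. The damage arises when large errors meet the oscillations of the diagonal produced by the wavelet itself.

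## 3. WAVELETS, WEIGHTS, CRITERIA

Let $\varphi$ be a real, compactly supported, orthonormal scaling function, Hölder continuous of some order $\gamma\in(0,1]$. Let $\psi$ be the associated compactly supported wavelet. All Daubechies wavelets other than Haar's qualify. No relation between $\gamma$ and $s$ is required.

Denote by $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, the periodized wavelets on $[0,1]$, and by $V_j$ the periodized multiresolution spaces (Daubechies (1992)). Periodization is one of the boundary treatments proposed by Dechevsky and Ramsay. The function $f$ need not be periodic.

Let $G_{-1}$ be the $n\times n$ matrix with all entries $1/n$, and put
$$(G_j)_{il}=\frac1n\sum_k\psi_{jk}(x_i)\psi_{jk}(x_l),\quad j\ge0,\qquad H=H(w)=\sum_{j=-1}^{j_1}w_jG_j .$$
A *weight vector* $w$ has $w_{-1}=1$ and $0\le w_j\le1$. The penalized estimator has fitted values $HY$, with
$$w_j=1\quad(j<j_0),\qquad w_j=\frac1{1+v2^{2js}}\quad(j_0\le j\le j_1),\tag{1}$$
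where $0\le j_0\le j_1$ and $0\le v\le\infty$. The curve $f$ and the levels may depend on $n$. Throughout,
$$m:=2^{j_1+1}=o(n).$$

Write $\mathbf f=(f(x_i))_{i\le n}$, let $h_{ii}$ be the diagonal entries of $H$, and let $\bar h=n^{-1}\operatorname{tr}H$. With the Euclidean norm, the loss, the risk and the two criteria are
$$L=\frac1n\|HY-\mathbf f\|^2,\qquad ER=E(L),$$
$$FCV=\frac1n\sum_{i=1}^n(1+h_{ii})^2(Y-HY)_i^2,\qquad GFCV=\frac{(1+\bar h)^2}{n}\|Y-HY\|^2 .$$

For a non-empty, non-random compact family $\mathcal W_n$ of weight vectors, put
$$r_n=n\min_{\mathcal W_n}ER .$$
A criterion is called *asymptotically optimal* if every measurable minimizer $\hat w$ of it over $\mathcal W_n$ satisfies
$$\frac{ER(\hat w)}{\min_{\mathcal W_n}ER}\overset{P}{\longrightarrow}1,\qquad \frac{L(\hat w)}{\min_{\mathcal W_n}L}\overset{P}{\longrightarrow}1.\tag{2}$$
Here $ER(\hat w)$ is the function $ER$ evaluated at $\hat w$.

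## 4. CROSS VALIDATION IN $L_2$

In this section $s>0$ is fixed and $\mathcal W_n$ is the family (1) with $v\in[0,\infty]$. The assumptions of Sections 1 and 3 are in force.

**Theorem 1.** *(Error laws for which GFCV is optimal.) GFCV is asymptotically optimal for every sequence $(f,j_0,j_1)$ with $m=o(n)$ and $r_n\to\infty$ if and only if the following condition holds, the asymptotics being for $x\to\infty$.*

| Range of $s$ | Condition |
|---|---|
| $0<s<1/4$ | $E\epsilon_1^4<\infty$ |
| $s=1/4$ | $E\min(\epsilon_1^4,x^4)=O(\ln x)$ |
| $1/4<s<1/2$ | $P(\lvert\epsilon_1\rvert>x)=O(x^{-1/s})$ |
| $s=1/2$ | $P(\lvert\epsilon_1\rvert>x)=o\big(x^{-2}(\ln x)^{-1/2}\big)$ |
| $s>1/2$ | none beyond finite variance |

Theorem 1 follows from a statement about individual sequences. For $B>0$ and $x\ge2$ define
$$\omega(B)=E\min\Big(1,\frac{\epsilon_1^4}{B^2}\Big),\qquad
\Gamma_s(x)=\begin{cases}x^{1/2},&s<1/4,\\ (x/\ln x)^{1/2},&s=1/4,\\ x^{1-2s},&1/4<s<1/2,\\ (\ln x)^{1/2},&s=1/2,\\ 1,&s>1/2.\end{cases}$$
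Put $\Gamma_n=\Gamma_s(2+m/r_n)$.

**Theorem 2.** *(Criterion for a given curve and given levels.) Assume that $r_n\to\infty$.*

*(a) GFCV is asymptotically optimal if*
$$\eta_n:=n\,\omega(n/\Gamma_n)\to0.\tag{3}$$

*(b) Suppose that, for a constant $C_0$,*
$$\|(I-H)\mathbf f\|^2\le C_0\operatorname{tr}H^2\quad\text{for all $v$ and all large $n$.}\tag{4}$$
*Then (3) is also necessary. If it fails, then for every $K<\infty$ the probability that both ratios in (2) exceed $K$ has a positive upper limit.*

**Remark 1.**$^{A5}$ The assumption $r_n\to\infty$ holds for every $f$ if $j_0\to\infty$. It also holds if $j_0$ is fixed, $j_1\to\infty$, and $f$ is a fixed Riemann integrable function which is not a.e. equal to an element of $V_{j_0}$.

**Remark 2.** At $s=1/2$ the condition of Theorem 1 does not follow from finite variance. A counterexample is a symmetric law with masses proportional to $k^{-2}e^{-2k^4}$ at $\pm e^{k^4}$, $k\ge1$.

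The diagonal of $G_j$ is governed by the 1-periodic function $\Psi(x)=\sum_{k\in\mathbf Z}\psi(x-k)^2$, whose mean is 1. For necessity we must know that $\Psi$ oscillates, and that its oscillations do not cancel across levels. The next lemma gives this for every wavelet under consideration.

**Lemma 1.** *There are continuous 1-periodic functions $\chi$ and $\tau$ such that*
$$\Psi(x)-1=\chi(x)+\tau(2x)-\tau(x),\qquad \chi(x)+\chi(x+\tfrac12)=0,\qquad \chi\not\equiv0 .$$

The decomposition is that of Gordin (1969), and the point to be proved is $\chi\not\equiv0$. The proof borrows an idea from Feng and Käenmäki (2018), who showed that compact algebraic surfaces contain no non-trivial self-affine sets. It ends with the classical argument against symmetric orthonormal filters (Daubechies (1992), Section 8.1).

## 5. EXAMPLES AND EXTENSIONS

**Example 1.** *Student errors.* Let the errors have $p>2$ degrees of freedom. The condition of Theorem 1 reads $p>4$ for $s<1/4$, and $p\ge1/s$ for $s\ge1/4$.

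**Example 2.** *The recommended levels.* Let $0<s<1/2$. Take $2^{j_0}\asymp n^{1/(1+2s)}$ and $2^{j_1}\asymp n/\ln n$, as in Section 5 of Dechevsky and Ramsay. Let $\varphi$ have bounded variation, and let $f$ be any fixed 1-periodic function which is Hölder continuous of order $s$. Then (4) holds.$^{A6}$ If $P(|\epsilon_1|>x)\asymp x^{-p}$ with $2<p<4$, then GFCV is asymptotically optimal if and only if
$$p\ge\frac{2(1+2s)}{1+\max(s,4s^2)} .$$
For $s=1/4$ the threshold is $p=12/5$. Below the threshold, optimality fails for every such curve.

*Extension: vector parameters of optimization.*

**Theorem 3.** *(Joint optimization.) Let $\mathcal W_n$ be a non-empty, non-random compact family of weight vectors with $r_n/\ln n\to\infty$. GFCV is asymptotically optimal in each of the following cases.*

*(a) For a fixed $s>0$, condition (3) holds, and every member of $\mathcal W_n$ has the form (1) with some $v$, some $j_0$ and some index $s'\ge s$. The condition of Theorem 1 for $s$ implies (3).*

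*(b) The family is arbitrary and $E\epsilon_1^4<\infty$.*

Part (b) covers free level-dependent smoothing parameters. It parallels the model-averaging results quoted in Section 2.

*Extension: keeping the diagonal.* The same proofs show that the conditions of Theorem 1 are entirely the price of replacing $h_{ii}$ by $\bar h$.

**Corollary 1.** *(FCV under finite variance.) FCV is asymptotically optimal, with no condition on the errors beyond those of Section 1, for the family of Section 4 if $r_n\to\infty$, and for any family $\mathcal W_n$ if $r_n/\ln n\to\infty$.*

## APPENDIX A: PROOFS AND DETAILS

**A0.** The letters $C,c$ denote positive constants which do not depend on $n$ or on the weights, and $n$ is large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

After an integer shift and a choice of sign, $\varphi$ is supported on $[0,M]$, $\int\varphi=1$, and
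$$\varphi(x)=\sum_{l=0}^M\theta_l\varphi(2x-l),\qquad\theta_0\theta_M\ne0.$$
The support of $\psi$ also has length $M$. The polynomial $\theta(z)=\sum\theta_lz^l$ satisfies the standard relations
$$\theta(z)\theta(1/z)+\theta(-z)\theta(-1/z)=4,\qquad\theta(1)=2,\quad\theta(-1)=0.\tag{A1}$$

Summing geometric series gives, uniformly in the integer $d\ge0$,
$$\Gamma_s(2^{d+1})^2\asymp\frac{\sum_{k=0}^d2^{k(2-4s)}}{\sum_{k=0}^d2^{k(1-4s)}}.\tag{A2}$$

The function $\omega$ is continuous and decreases to zero. For $\Lambda\ge1$ it satisfies $\omega(\Lambda B)\ge\Lambda^{-2}\omega(B)$. Hence (3) is unaffected by bounded factors in $\Gamma_n$ or in $r_n$. Since $n\min(1,\epsilon_1^4/n^2)\le\epsilon_1^2$, dominated convergence gives $n\omega(n)\to0$. Thus (3) holds whenever $\Gamma_n$ is bounded.

**Proof of Lemma 1.** Put $g=\Psi-1$. For periodic $h$ let
$$\mathcal Lh(x)=\tfrac12\big[h(x/2)+h((x+1)/2)\big].$$
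Then $\mathcal L^kg(x)$ is a Riemann sum of mesh $2^{-k}$ for $\int_0^1g=0$, so it is $O(2^{-k\gamma})$ uniformly. Define $\tau=\sum_{k\ge1}\mathcal L^kg$ and $\chi=g+\tau-\tau(2\,\cdot)$. Then $\mathcal L\chi=0$, which is the second identity of the lemma.

Suppose that $\chi\equiv0$. Let $\Phi(x)=\sum_k\varphi(x-k)^2$. The two-scale relations give $\Psi=2\Phi(2\,\cdot)-\Phi$. With $\tau_1=\tau-2\Phi+\text{const}$, normalized by $\tau_1(0)=0$, we obtain
$$\Phi(x)-1=\tau_1(2x)-\tau_1(x).\tag{A3}$$
In particular, $\Phi(0)=1$ and $\tau_1(x)=\sum_{k\ge1}(\Phi(2^{-k}x)-1)$.

*Step 1: the refinement operators.* Give the real polynomials of degree less than $M$ the Euclidean norm of their coefficients. Define linear maps $T_0,T_1$ of this space by
$$\theta(z)p(z)=(T_0p)(z^2)+z\,(T_1p)(z^2).\tag{A4}$$
By (A1) and $\theta_0\ne0$, the polynomials $\theta(z)$ and $\theta(-z)$ are coprime. If $T_0p=0$ or $T_1p=0$, then $\theta(z)p(z)=\mp\theta(-z)p(-z)$. So $\theta(-z)$ divides $p$, and $p=0$. Thus both maps are invertible.

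For $x\in[0,1]$ put $p_x(z)=\sum_{k=0}^{M-1}\varphi(x+k)z^k$. Then $\|p_x\|^2=\Phi(x)$, and the refinement equation says that
$$T_ep_x=p_{(x+e)/2},\qquad e=0,1 .$$
Therefore $T_0$ and $T_1$ are bijections of the affine hull $\mathcal A$ of the curve $\{p_x\}$.

*Step 2: bounded orbits.* Write $p\in\mathcal A$ as $p_0+y$. By Hölder continuity $T_0^ky\to0$ geometrically. Hence
$$Q_0(p)=\sum_{k\ge1}\big(\|T_0^kp\|^2-1\big)=\sum_{k\ge1}\big(2\langle p_0,T_0^ky\rangle+\|T_0^ky\|^2\big)$$
is a polynomial function of degree at most 2 on $\mathcal A$. Its quadratic part is at least $\|T_0y\|^2$, so its level sets are bounded. Moreover, $Q_0(p_x)=\tau_1(x)$. Put $Q_1=Q_0+\|\cdot\|^2-1$. By (A3) at the points $(x+e)/2$,
$$Q_1\circ T_0=Q_0=Q_1\circ T_1\tag{A5}$$
on the curve.

Let $\mathcal I$ be the finite-dimensional space of polynomial functions of degree at most 2 on $\mathcal A$ which vanish on the curve. Let $\mathcal X\subset\mathcal A$ be their common zero set. Composition with $T_e$ maps $\mathcal I$ injectively into itself, hence onto itself. Therefore $T_e\mathcal X=\mathcal X$. The identities (A5) hold on $\mathcal X$, so $A=T_0^{-1}T_1$ is a bijection of $\mathcal X$ which preserves $Q_0$. Consequently $\{A^kp_x:k\in\mathbf Z\}$ is bounded for every $x$.

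*Step 3: the roots of $\theta$.* Let $z_0\in\mathbf C$ satisfy $\theta(-z_0)=0$. Then $z_0\ne0$ and $\theta(z_0)\ne0$. Evaluating (A4) at $\pm z_0$ gives
$$(T_0p)(z_0^2)=\tfrac12\theta(z_0)p(z_0)=z_0\,(T_1p)(z_0^2).$$
Hence $(Ap)(z_0)=p(z_0)/z_0$.

Consider $F(x)=\sum_{k\in\mathbf Z}\varphi(x+k)z_0^k$. It satisfies $F(x+1)=F(x)/z_0$, and $\int F\varphi=1$ by orthonormality. So $p_x(z_0)=F(x)\neq0$ for some $x\in[0,1]$. Step 2 now forces $|z_0|=1$.

All roots of the real polynomial $\theta$ thus lie on the unit circle, and so $z^M\theta(1/z)=\pm\theta(z)$. Relation (A1) becomes
$$\theta(z)^2+(-1)^M\theta(-z)^2=\pm4z^M .$$
Setting $z=0$ shows that $M$ is odd. The product of the even and odd parts of $\theta$ is then a monomial, so each part is a monomial. By (A1), $\theta(z)=1+z^M$.

It follows that $\varphi(x/2)=\varphi(x)$ on $[0,M]$. By continuity $\varphi(x)=\varphi(0)=0$ there, a contradiction. $\square$

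**A1. Sampling.** Define $S:V_{j_1+1}\to\mathbf R^n$ by $(Sh)_i=n^{-1/2}h(x_i)$. Let $P_j$ be the orthogonal projection onto the span of the $\psi_{jk}$, and $P_{-1}$ the projection onto the constants. Then $G_j=SP_jS^*$, and $P_j$ has rank $\nu_j=\max(1,2^j)$. Put
$$N=\sum_jw_j^2\nu_j,\qquad b=(I-H)\mathbf f,\qquad R=n\,ER=\|b\|^2+\delta^2\operatorname{tr}H^2,$$
$$\Delta_j=\sum_i\Big((G_j)_{ii}-\frac{\operatorname{tr}G_j}n\Big)\epsilon_i^2,\qquad\Delta(w)=\sum_jw_j\Delta_j,\qquad\zeta_n=\max_j\frac{|\Delta_j|}{\nu_j}.$$

**Lemma 2.**

*(i) $\|S^*S-I\|\to0$.*

*(ii) $0\le(G_j)_{ii}\le C\nu_j/n$. If $2^j\ge M$, then $(G_j)_{ii}=2^j\Psi(2^jx_i)/n$.*

*(iii) $\max_j\big|\nu_j^{-1}\sum_i(G_j)_{ii}\epsilon_i^2-\delta^2\big|\overset{P}{\to}0$ and $\zeta_n\overset{P}{\to}0$.*

**Proof.** (i) Use the basis of scaling functions of $V_{j_1+1}$. The entries of $S^*S$ are Riemann sums for the scalar products of basis elements. Each integrand has Hölder constant $O(m^{1+\gamma})$ and lives on an arc of length $O(1/m)$. So each entry of $S^*S-I$ is $O((m/n)^\gamma)$. At most $2M+1$ entries in a row are non-zero.

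(ii) This follows from the boundedness and compact support of $\psi$.

(iii) Replace $\epsilon_i^2$ by $X_i=\min(\epsilon_i^2,n^{1/4})$. By (ii), this changes each normalized sum by at most $Cn^{-1}\sum_i(\epsilon_i^2-X_i)$, whose mean tends to zero. There are $O(\ln n)$ new sums, each with variance $O(n^{-1/2})$. Their means tend to $\delta^2$ uniformly, since $\operatorname{tr}G_j=(1+o(1))\nu_j$ by (i). Chebyshev's inequality gives the first claim. The second follows from $\|\epsilon\|^2/n\overset{P}{\to}\delta^2$. $\square$

By (i), uniformly in $i$ and $w$,
$$\|H\|\le2,\qquad(H^2)_{ii}=(1+o(1))\sum_jw_j^2(G_j)_{ii},\qquad\operatorname{tr}H^2=(1+o(1))N.\tag{A6}$$
In particular, $N\le CR$.

**A2. Expansion of the criteria.**

**Lemma 3.** *Let $\mathcal W_n$ be either the family of Section 4, with $r_n\to\infty$, or any family with $r_n/\ln n\to\infty$. Then, uniformly on $\mathcal W_n$,*
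$$nL=R+o_P(R),\qquad n\,FCV=\|\epsilon\|^2+R+o_P(R),$$
$$n\,GFCV=\|\epsilon\|^2+R-2\Delta(w)+o_P(R).$$

**Proof.** For a matrix $D$ put $U(D)=\sum_{i\ne l}D_{il}\epsilon_i\epsilon_l$. For non-random $y$ and $D$,
$$E\langle\epsilon,y\rangle^2=\delta^2\|y\|^2,\qquad EU(D)^2\le2\delta^4\|D\|_F^2.\tag{A7}$$
We first show that
$$Z:=|\langle\epsilon,b\rangle|+|\langle\epsilon,Hb\rangle|+|U(H)|+|U(H^2)|=o_P(R)\quad\text{uniformly.}\tag{A8}$$

*The family of Section 4.* Put $t=1/v$ and $\lambda_j=2^{2js}$, so that $w_j=t/(t+\lambda_j)$ for $j\ge j_0$. Fix an integer $q$ with $2^q\ge r_n$. Let $t_0\le t_1$ be the smallest and largest points of the compact set $\{t\in[0,\infty]:R\le2^q\}$.

Let $k$ be the least integer with $2^k\ge4N(t_1)$. Then $k\le Cq$. For $k\le j\le j_1$ we have $w_j(t_1)\le1/2$, that is, $t_1\le\lambda_j$. On these levels
$$\frac1{4\lambda_j}\le w_j'(t)\le\frac1{\lambda_j},\qquad t_0\le t\le t_1 .$$

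Take any seminorm $|\cdot|_*$ which is non-decreasing in the absolute value of each coordinate. The levels $j\ge k$ together contribute at most $4|w(t_1)-w(t_0)|_*$ to the length of the curve $w(t)$, $t_0\le t\le t_1$. Each level $0\le j<k$ contributes at most $|w(t_1)-w(t_0)|_*$, because $w_j$ is monotone. So the length is at most $Cq$ times the chord.

Apply this to the three seminorms
$$\max_j|w_j|,\qquad\Big(\sum_jw_j^2\nu_j\Big)^{1/2},\qquad\Big(\sum_jw_j^2\|P_jS^*\mathbf f\|^2\Big)^{1/2}.$$
By Lemma 2(i) they are equivalent, for all real vectors $w$, to $\|H(w)\|$, $\|H(w)\|_F$ and $\|H(w)\mathbf f\|$. The first chord is at most 1. The second is at most $N(t_1)^{1/2}\le C2^{q/2}$. The third is at most $C\|b(t_1)-b(t_0)\|\le C2^{q/2}$.

By the product rule, the curves $b$ and $Hb$, and the curves $H$ and $H^2$ in the Frobenius norm, have length at most $Cq^22^{q/2}$. Their norms at $t_0$ are at most $C2^{q/2}$. Bound each term of $Z$ by its value at $t_0$ plus the integral of the modulus of its derivative. Then (A7) gives $E\sup_{R\le2^q}Z\le Cq^22^{q/2}$. Therefore
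$$E\sup\frac ZR\le C\sum_{q:\,2^q\ge r_n}q^22^{-q/2}\to0 .$$

*An arbitrary family.* Let $J=j_1+2=O(\ln n)$. By the Cauchy–Schwarz inequality and (A7),
$$|U(H)|\le N^{1/2}\Big(\sum_jU(G_j)^2/\nu_j\Big)^{1/2}=N^{1/2}O_P(J^{1/2}).$$
Next, $|U(H^2)|\le2\sum_lw_l\sum_{j\le l}|U(G_jG_l)|$. The inner sum has second moment at most $C\nu_l$, so the same bound holds for $U(H^2)$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf f$ and the vectors $G_j\mathbf f$. Its rank is at most $J+1$ and $\Pi b=b$. Hence $|\langle\epsilon,b\rangle|\le\|b\|\,\|\Pi\epsilon\|=\|b\|O_P(J^{1/2})$. Since $w_j\le w_j^{1/2}\le(N/\nu_j)^{1/4}$,
$$|\langle\epsilon,Hb\rangle|\le\|b\|N^{1/4}\sum_j\nu_j^{-1/4}\|\Pi G_j\epsilon\| .$$
The last sum has mean at most $C\sum_j\nu_j^{-1/4}\min(\nu_j,J)^{1/2}\le CJ^{1/4}$. As $J/r_n\to0$, (A8) follows.

*Conclusion.* Put $u=HY-\mathbf f=H\epsilon-b$. Then
$$\|u\|^2=\|b\|^2-2\langle\epsilon,Hb\rangle+U(H^2)+\sum_i(H^2)_{ii}\epsilon_i^2 .$$
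By (A6), (A8) and Lemma 2(iii), this equals $R+o_P(R)$. Also $Y-HY=\epsilon-u$, and
$$\|\epsilon-u\|^2=\|\epsilon\|^2+\|u\|^2-2\sum_ih_{ii}\epsilon_i^2-2U(H)+2\langle\epsilon,b\rangle.\tag{A9}$$

Let $h_*=\max_ih_{ii}$. By Lemma 2(ii), $h_*\le Cn^{-1}\sum_jw_j\nu_j\le C\sqrt{mN}/n$. Thus $h_*\to0$ and $h_*\|\epsilon\|=o_P(R^{1/2})$ uniformly. For any numbers $\alpha_i\in[0,h_*]$,
$$\sum_i(2\alpha_i+\alpha_i^2)(\epsilon_i-u_i)^2=2\sum_i\alpha_i\epsilon_i^2+O\big(h_*^2\|\epsilon\|^2+h_*\|\epsilon\|\|u\|+h_*\|u\|^2\big),$$
and the remainder is $o_P(R)$. Add this to (A9), with $\alpha_i=h_{ii}$ for FCV and $\alpha_i=\bar h$ for GFCV. $\square$

**A3. Oscillation of the diagonal.**

**Lemma 4.** *Fix $\rho\ge1$ and put $\sigma_d^2=\sum_{k=0}^d\rho^{2k}$. If $2^l\ge M$ and $l+d\le j_1$, then*
$$\sum_{j=l}^{l+d}\rho^{\,j-l}2^{-j}\Delta_j=\frac1n\sum_ia_i\epsilon_i^2 .$$
*Here the $a_i$ are non-random, $\sum a_i=0$ and $n^{-1}\sum a_i^4\le C\sigma_d^4$. If $d$ is sufficiently large, then also $n^{-1}\sum a_i^2\ge c\sigma_d^2$.*

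**Proof.** Let $g=\Psi-1$ and $F_d(x)=\sum_{k=0}^d\rho^kg(2^kx)$. By Lemma 2(ii), the $a_i$ are the numbers $F_d(2^lx_i)$ minus their average.

On $[x_i-1/n,x_i]$ the function $F_d(2^lx)$ varies by at most $C\rho^d(m/n)^\gamma=o(\sigma_d)$. Its integral over $[0,1]$ is zero. It therefore suffices to prove, for the norms on $[0,1]$, that $\|F_d\|_4\le C\sigma_d$, and that $\|F_d\|_2\ge c\sigma_d$ for large $d$.

If $\rho>1$, then $\sigma_d\asymp\rho^d$ and $\|F_d\|_\infty\le C\rho^d$. The identity $\rho F_d(2x)-F_d(x)=\rho^{d+1}g(2^{d+1}x)-g(x)$ gives
$$(\rho+1)\|F_d\|_2\ge(\rho^{d+1}-1)\|g\|_2 .$$
Here $g\not\equiv0$, since otherwise the function $\chi$ constructed in Lemma 1 would vanish.

If $\rho=1$, Lemma 1 gives $F_d=\sum_{k=0}^d\chi(2^k\,\cdot)+O(1)$. Because $\chi(x)+\chi(x+1/2)=0$, the functions $\chi(2^kx)$ are bounded reversed martingale differences for the $\sigma$-fields generated by $2^kx\bmod1$. Their sum has $L_2$-norm $\sqrt{d+1}\,\|\chi\|_2$, where $\|\chi\|_2>0$. By the Azuma–Hoeffding inequality its $L_4$-norm is $O(\sqrt{d+1})$. $\square$

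**A4. Large values of weighted sums of squares.**

**Lemma 5.** *Let $\sum a_i=0$, $n^{-1}\sum a_i^2=1$ and $n^{-1}\sum a_i^4\le C$. Let $n\omega(B_n)=\eta$ for a fixed $\eta\in(0,1]$, and let $B_n/\sqrt n\to\infty$. Then, for every $K>0$,*
$$\liminf P\Big(\sum_ia_i\epsilon_i^2>KB_n\Big)>0 .$$
*The same holds along subsequences.*

**Proof.** By Hölder's inequality $n^{-1}\sum|a_i|\ge C^{-1/2}$, and half of this comes from the positive $a_i$. Those below $c$ contribute at most $c$, and so do those above $1/c$. By the Cauchy–Schwarz inequality, for small fixed $c$ the set $\mathcal J=\{i:c\le a_i\le1/c\}$ therefore has at least $cn$ elements.

Put $X_i=\min(1,\epsilon_i^2/B_n)$ and $\xi_i=X_i-EX_i$. Then $EX_i^2=\eta/n$ and $EX_i\le\delta^2/B_n=o(n^{-1/2})$. Hence $nE\xi_i^2\to\eta$.

Let $T=\sum_{i\in\mathcal J}a_i\xi_i$ and fix $\alpha>0$. For large $n$ we have $\alpha a_i\xi_i\ge-1$ on $\mathcal J$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$,
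$$\liminf Ee^{\alpha T}\ge\exp(c^3\eta\alpha^2/3).$$
Since $|\xi_i|\le1$, we also have $Ee^{2\alpha T}\le(1+C_\alpha/n)^n\le e^{C_\alpha}$. By the Paley–Zygmund inequality, $e^{\alpha T}\ge\frac12Ee^{\alpha T}$ with probability bounded away from zero. Taking $\alpha$ large gives $\liminf P(T>K+3)>0$.

Now consider the event that $\epsilon_i^2\le B_n$ for all $i\notin\mathcal J$ and $\sum_{i\notin\mathcal J}a_i\xi_i\ge-3$. It is independent of $T$. We have $P(\epsilon_i^2>B_n)\le1/n$, and the last sum has variance at most 1. So the event has probability at least $(1-1/n)^n-1/9\ge1/8$. On its intersection with $\{T>K+3\}$,
$$B_n^{-1}\sum a_i\epsilon_i^2\ge\sum a_iX_i=\sum a_i\xi_i>K.\qquad\square$$

**Proof of Corollary 1.** The first two expansions of Lemma 3 imply (2). $\square$

**Proof of Theorem 2(a) and Theorem 3.** By Lemma 3 it suffices to show that $\Delta(w)=o_P(R)$ uniformly.

Let $w$ have the form (1) with an index $s'\ge s$. Let $k$ be the least integer with $2^k\ge\max(4N,r_n)$, so that $2^k\le CR$. The levels $j<k$ contribute at most $\zeta_n2^k$ to $|\Delta(w)|$.

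For $k\le j\le j_1$ we have $w_j\le1/2$. Hence $y_j=1/(v2^{2js'})$ satisfies $y_j\le2w_j\le1$ and $0\le y_j-w_j\le2w_j^2$. Consequently
$$\Delta(w)=\sum_{j=k}^{j_1}y_j\Delta_j+O(\zeta_nR),\qquad\sum_{j=k}^{j_1}y_j^22^j\le2^k.\tag{A10}$$
It remains to prove that $\Sigma(w):=2^{-k}\big|\sum_{j=k}^{j_1}y_j\Delta_j\big|$ tends to zero in probability, uniformly in $w$.

*Case $s>1/2$.* Here $y_j\le2^{-2s(j-k)}$, so $\Sigma(w)\le C\zeta_n$.

In the other two cases replace $\epsilon_i^2$, in every $\Delta_j$, by $X_i=\min(\epsilon_i^2,n/\Gamma_n)$. With probability at least $1-\eta_n$ nothing changes. We have
$$nEX_i^2=\eta_n(n/\Gamma_n)^2,\qquad nEX_i^4\le\eta_n(n/\Gamma_n)^4.\tag{A11}$$
The coefficients of each $\Delta_j$ sum to zero, so the $X_i$ may be centred.

*Case $s<1/2$.* By (A11) and Lemma 2(ii), $E|2^{-j}\Delta_j|\le C\eta_n^{1/2}/\Gamma_n$. For $k\le l\le j$ we have $y_l\ge y_j2^{2s(j-l)}$. Insert this in the second relation of (A10) and put $d=j-k$. By (A2),
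$$(2^dy_j)^2\le\frac{2^{d(2-4s)}}{\sum_{i=0}^d2^{i(1-4s)}}\le C\,\Gamma_s(2^{d+1})^2\le C\,\Gamma_s(2^{j+1}/r_n)^2 .$$
Therefore
$$\sup_w\Sigma(w)\le C\sum_{j:\ r_n\le2^j\le m/2}\Gamma_s(2^{j+1}/r_n)\,|2^{-j}\Delta_j|.\tag{A12}$$
The coefficients on the right grow geometrically, and their sum is at most $C\Gamma_n$. So the right side has mean at most $C\eta_n^{1/2}\to0$.

*Case $s=1/2$.* The sequence $y_j2^{j-k}$ is non-increasing and at most 1. By Abel summation, $\Sigma(w)$ is at most the largest value of $|\sum2^{-j}\Delta_j|$ over blocks of consecutive levels in $\{j:r_n\le2^j\le m/2\}$. This set has $d\le C\Gamma_n^2$ elements.

For a block of length $p$, Lemma 4 with $\rho=1$ and (A11) bound the fourth moment of the sum by
$$\frac C{n^4}\Big[\Big(EX_1^2\sum a_i^2\Big)^2+EX_1^4\sum a_i^4\Big]\le\frac{C\eta_np^2}{\Gamma_n^4}.$$
Every block is a disjoint union of dyadic blocks, with at most two of each length $2^i\le d$. There are at most $d2^{-i}$ dyadic blocks of length $2^i$. Hence the $L_4$-norm of the maximum is at most
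$$\frac C{\Gamma_n}\sum_{2^i\le d}\big(d\,2^{-i}\eta_n4^i\big)^{1/4}\le\frac{C\eta_n^{1/4}d^{1/2}}{\Gamma_n}\le C\eta_n^{1/4}\to0 .$$
This proves Theorem 2(a) and Theorem 3(a). The last sentence of Theorem 3(a) is contained in the proof of Theorem 1 below.

For Theorem 3(b), define $k$ as above. For $j\ge k$, the inequality $w_j^22^j\le2^k$ gives $w_j2^{j-k}\le(2^j/r_n)^{1/2}$. The argument leading to (A12) therefore applies to $\sum_{j\ge k}w_j\Delta_j$, with $x^{1/2}$ in place of $\Gamma_s(x)$. For this choice $\eta_n\le(2+m/r_n)E\epsilon_1^4/n\to0$. $\square$

**Proof of Theorem 2(b).** Put $t=1/v$ and $\lambda_j=2^{2js}$. As $t$ runs through $[0,\infty]$, the function $N(t)$ increases continuously from $2^{j_0}$ to $m$. By (4) and (A6), $R\asymp N$. So $r_n\asymp2^{j_0}$ and $j_0\to\infty$.

Suppose that (3) fails. Pass to a subsequence on which $\eta_n\ge\eta$ for some $\eta\in(0,1]$. By A0, $\Gamma_n\to\infty$ along it. Hence $s\le1/2$ and $d:=j_1-j_0\to\infty$. Choose $B_n\ge n/\Gamma_n$ with $n\omega(B_n)=\eta$. Since $\Gamma_n^2\le Cm=o(n)$, we have $B_n/\sqrt n\to\infty$.

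Fix $K\ge2$ and define $t_1$ by $N(t_1)=K2^{j_0}$. The least level $l$ with $2^l\ge4K2^{j_0}$ is eventually at most $j_1$, and it has $w_l(t_1)\le1/2$. Thus $t_1\le\lambda_l\le C_K\lambda_{j_0}$. For $t\le2t_1$ and $j\ge j_0$ it follows that
$$N(t)\le4K2^{j_0},\qquad0\le\frac t{\lambda_j}-w_j=\Big(1+\frac t{\lambda_j}\Big)w_j^2\le C_Kw_j^2 .$$

Put $D=\sum_{j=j_0}^{j_1}\Delta_j/\lambda_j$. Then $|\Delta(w(t))-tD|\le C_K\zeta_n2^{j_0}$ for $t\le2t_1$. By Lemma 3 there is a constant $C_K'$ such that, with probability tending to 1,
$$\big|\,n\,GFCV(t)-\|\epsilon\|^2+2tD\,\big|\le C_K'2^{j_0}\qquad\text{for all }t\le2t_1.\tag{A13}$$

From $2^{j_0}\le N(t_1)-2^{j_0}\le t_1^2\sum_{j=j_0}^{j_1}2^j\lambda_j^{-2}$ we get
$$\frac{t_1}{\lambda_{j_0}}\ge\Big(\sum_{k=0}^d2^{k(1-4s)}\Big)^{-1/2}.$$
Apply Lemma 4 with $l=j_0$ and $\rho=2^{1-2s}$, and normalize the coefficients. By (A2),
$$t_1D=\kappa_n\sum_ia_i\epsilon_i^2,\qquad\kappa_n\ge\frac{c\,2^{j_0}\Gamma_n}n\ge\frac{c\,2^{j_0}}{B_n},$$
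where the $a_i$ satisfy the assumptions of Lemma 5. Hence $t_1D>C_K'2^{j_0}$ with probability bounded away from zero.

When this event and (A13) both occur, $GFCV(2t_1)<GFCV(t)$ for every $t\le t_1$. Every minimizer $\hat t$ then exceeds $t_1$. So $R(\hat t)\ge cN(t_1)\ge cKr_n$, with $c$ independent of $K$. The first expansion of Lemma 3 transfers this bound to the loss ratio. As $K$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 1.** We first show that the property in the theorem is equivalent to
$$n\,\omega\big(n/\Gamma_s(\ell_n)\big)\to0\quad\text{for every sequence with }2\le\ell_n=o(n).\tag{A14}$$
Condition (A14) implies (3), so it is sufficient by Theorem 2(a). Conversely, given $\ell_n$, take $f=0$, $2^{j_0}\asymp(n/\ell_n)^{1/2}$ and $m\asymp\ell_n2^{j_0}$. Then $m=o(n)$, $r_n\asymp2^{j_0}\to\infty$ and (4) holds. So Theorem 2(b) gives necessity.

For $s>1/2$, (A14) always holds by A0.

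For $s=1/2$, the choice $\ell_n=\sqrt n$ and monotonicity show that (A14) is equivalent to $n\omega(n/\sqrt{\ln n})\to0$. This means
$$\omega(B)=o\big(B^{-1}(\ln B)^{-1/2}\big).\tag{A15}$$

For $s<1/2$ put $\beta_n=n/\Gamma_s(n)$. This equals $\sqrt n$, $\sqrt{n\ln n}$ or $n^{2s}$ according as $s<1/4$, $s=1/4$ or $s>1/4$.

We claim that (A14) implies $\omega(\beta_n)=O(1/n)$. Otherwise $\Lambda_n^2:=n\omega(\beta_n)\to\infty$ along a subsequence. There take $\ell_n=\max(2,n/\Lambda_n)$, so that $\Gamma_s(n)/\Gamma_s(\ell_n)\le\Lambda_n$. Then
$$n\omega\big(n/\Gamma_s(\ell_n)\big)\ge n\omega(\Lambda_n\beta_n)\ge1,$$
which contradicts (A14). By monotonicity of $\omega$, the claim gives, in the three cases respectively,
$$\omega(B)=O(B^{-2}),\qquad\omega(B)=O(B^{-2}\ln B),\qquad\omega(B)=O(B^{-1/(2s)}).\tag{A16}$$
Conversely, these bounds imply (A14), because $n/\Gamma_s(\ell_n)$ is $\beta_n$ times a factor tending to infinity.

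Finally,
$$x^4P(|\epsilon_1|>x)\le x^4\omega(x^2)=E\min(\epsilon_1^4,x^4)=4\int_0^xy^3P(|\epsilon_1|>y)\,dy .$$
For $s\le1/4$, the middle identity turns (A16) into the conditions of the table. For $1/4<s\le1/2$ we have $1/s<4$. The inequality and the integral then show that (A15) and (A16) are equivalent to the stated tail conditions. $\square$

**A5. Details for Remark 1.** By (A6), $r_n\ge c2^{j_0}$, which settles the case $j_0\to\infty$.

In the other case choose $j\ge j_0$ and $k$ with $\int_0^1f\psi_{jk}\ne0$. Suppose that $R(v_n)$ is bounded along a subsequence. Then $N(v_n)$ is bounded. Since $j_1\to\infty$, the sequence $v_n$ is bounded away from zero, and so is $1-w_j$. By Lemma 2(i),
$$S^*b=\sum_l(1-w_l)P_lS^*\mathbf f+o(\sqrt n).$$
The coefficient of $S^*\mathbf f$ at $\psi_{jk}$ is $\sqrt n\,(\int_0^1f\psi_{jk}+o(1))$. Hence $\|b\|\ge c\sqrt n$, a contradiction.

**A6. Details for Example 2.** The matrix $\mathbf K_j=\sum_{l<j}G_l$ has entries $n^{-1}k_j(x_i,x_{i'})$, where $k_j$ is the kernel of the projection onto $V_j$. The function $k_j(x,\cdot)$ has integral 1 and lives on an arc of length $O(2^{-j})$ around $x$. Its supremum and total variation are $O(2^j)$. So every coordinate of $(I-\mathbf K_j)\mathbf f$ is $O(2^{-js}+2^j/n)$.

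The matrix $H$ is a convex combination $\sum_{j=j_0}^{j_1+1}\alpha_j\mathbf K_j$, with $\sum\alpha_j2^j=\sum w_j\nu_j\le\sqrt{mN}$. Therefore
$$\|b\|^2\le C\big(n2^{-2j_0s}+mN/n\big)\le CN,$$
which gives (4).

Here $\omega(B)\asymp B^{-p/2}$, so (3) means $\Gamma_n=o(n^{1-2/p})$. Since $m/r_n\asymp n^{2s/(1+2s)}/\ln n$, this holds if and only if
$$\frac{2s}{1+2s}\min\big(\tfrac12,1-2s\big)\le1-\frac2p .$$
This is the stated bound on $p$.

## APPENDIX B: FURTHER QUESTIONS

**B1.** *Convergence in mean.* The convergence in (2) is in probability. We have not determined when the expected loss of the cross-validated estimator is equivalent to $\min ER$.

**B2.** *Dominant bias.* Necessity of (3) for an individual curve is proved only under (4). This does not restrict Theorem 1, which concerns all curves.

**B3.** *Joint optimization.* We do not claim that the assumption $r_n/\ln n\to\infty$ in Theorem 3(a) is the weakest possible.
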